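\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ru}{\overline{r}}
\newcommand{\rl}{\underline{r}}

\title{A short proof of the infinite horizon maximum principle for stochastic
difference equations driven by fractional noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han and Li obtained a stochastic maximum principle for discrete-time systems
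driven by fractional noises, with a convex control domain and an infinite
horizon recursive cost discounted by $e^{-\lambda n^\gamma}$, where $\lambda>0$
and $\gamma>1$. We give a short self-contained proof that uses no variational
equations. One moment bound for products of Gaussian factors controls the
state, cost and adjoint equations. A telescoping sum and dominated convergence
then give the theorem. The coefficients are assumed differentiable and
uniformly Lipschitz, while the data and the controls need only a discounted
moment of some order greater than one.
\end{abstract}

\noindent\textbf{Keywords:} stochastic maximum principle, fractional noises,
recursive cost, increment formula.

\section{Introduction}

The adjoint process of a stochastic control problem solves a backward equation.
In continuous time, the linear theory of such equations is due to Bismut
\cite{Bismut} and the nonlinear theory to Pardoux and Peng \cite{PP}. When the
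state follows a stochastic difference equation (S$\Delta$E), the same role is
played by a backward stochastic difference equation (BS$\Delta$E). These were
studied by Cheridito and Stadje \cite{CS} on a finite horizon and by Ji and
Zhang \cite{JZ} on an infinite one.

Backward equations lead to necessary conditions for optimality, known as the
stochastic maximum principle (SMP). We refer to Peng \cite{Peng} for diffusions
and to Lin and Zhang \cite{LZ} for discrete time. For martingale noise and a
geometric discount, infinite horizon recursive problems are treated in
\cite{JZ}, and fully coupled systems by Chen and Zhang \cite{CZ}.

A fractional noise is correlated with its past, so the usual mean square
estimates do not close. Han, Hu and Song \cite{HHS} proved an SMP for such
noises in continuous time. The discrete-time problem on a finite horizon was
solved by Han and Li \cite{HLfin}, with recent extensions to recursive games
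\cite{HLW} and to mean-field systems \cite{HLmf}. The infinite horizon SMP is
Theorem~6 of Han and Li \cite{HL}.

The purpose of this paper is to simplify the proof of that theorem. Put
$\rho_n=e^{-\lambda n^\gamma}$, where $\lambda>0$ and $\gamma>1$. The state
satisfies
\begin{equation}\label{state}
X_{n+1}=X_n+b(n,X_n,u_n)+\sigma(n,X_n,u_n)\xi_n,\qquad X_0=x_0,
\end{equation}
where $\xi$ is a fractional noise with innovations $\eta$. One minimizes
$J(u)=\E Y_0$ over controls with values in a convex set, where
\begin{equation}\label{cost}
\begin{gathered}
\rho_nY_n=\rho_{n+1}\E_n[G_{n+1}],\qquad
\rho_nZ_n=\rho_{n+1}\E_n[\eta_nG_{n+1}],\\
G_n=Y_n+f(n,X_n,Y_n,Z_n,u_n),
\end{gathered}
\end{equation}
and $\E_n$ is the conditional expectation at time $n$.

The proof in \cite{HL}, the only one we know, has four stages. It estimates the
state with a moment exponent that changes at every step. It constructs backward
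solutions from finite horizon ones, by a Cauchy estimate split over three time
ranges. It then introduces forward and backward variational equations and shows
that the difference quotients converge to their solutions. Finally it pairs
these solutions with the adjoint processes. The related later papers
\cite{CZ,HLW,HLmf} also go through variational equations. We replace the four
stages by two observations.

\begin{itemize}
\item A product of $n$ standard Gaussian factors has moments at most
$e^{O(n\log n)}$, whatever their correlations, and $\rho_n$ decays faster than
this grows. So we can iterate the Lipschitz bounds pathwise and take moments
only once, at the end. This gives explicit majorants for all the solutions, and
constant exponents suffice.

\item One telescoping sum expresses $J(u)-J(u^*)$ exactly as the term appearing
in the SMP plus the Taylor remainder of the Hamiltonian. The same majorants
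dominate this remainder. Hence we never differentiate $X$, $Y$ or $Z$ with
respect to the control.
\end{itemize}

Both observations have antecedents. The model and the adjoint equations are
those of \cite{HL}, where $\gamma>1$ is already used to absorb Gaussian moments
one step at a time. Dominating Picard iterates by a positive linear operator is
the majorant method of Kantorovich \cite{Kan}. Deriving necessary conditions
from an increment formula goes back to Rozonoer \cite{Roz}; see \cite{MM} for
deterministic discrete systems. Such formulas also underlie sufficiency proofs
in the style of Mangasarian \cite{Man}, including that of
\cite[Theorem~7]{HL}.

We prove the SMP for differentiable, uniformly Lipschitz coefficients, when the
data and the controls have a discounted moment of some order greater than one.
Corollary~\ref{cor} recovers the theorem of \cite{HL}, with its spaces and its
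terminal conditions. Two points left implicit there are needed for the cost to
exist in general, and we state them explicitly: the backward equation is
understood in the form \eqref{cost}, and $f$ is Lipschitz in $z$ as well as in
its other variables. See Remarks~\ref{rem:sense} and~\ref{rem:hyp}.

Section~\ref{sec2} constructs the majorants and solves the forward and backward
equations. Section~\ref{sec3} proves the SMP and, for a convex Hamiltonian, its
converse. Section~\ref{sec4} treats an investment example.

\section{Infinite horizon S$\Delta$Es and BS$\Delta$Es}\label{sec2}

Let $B^H$ be a real fractional Brownian motion with $H\in(0,1)$, independent of
a $\sigma$-algebra $\cF_0$. For $n\ge0$ put $\xi_n=B^H(n+1)-B^H(n)$,
$\cF_n=\cF_0\vee\sigma(\xi_0,\dots,\xi_{n-1})$ and
$\E_n=\E[\,\cdot\mid\cF_n]$. Gram--Schmidt orthogonalization gives
\begin{equation}\label{innov}
\xi_n=\mu_n+\beta_n\eta_n,\qquad \mu_n=\E_n\xi_n,\qquad 0<\beta_n\le1.
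\end{equation}
Here $\beta_n$ is deterministic, $\mu_n$ is centred Gaussian with variance at
most one, and $\eta_n$ is standard Gaussian, $\cF_{n+1}$-measurable and
independent of $\cF_n$. In the notation of \cite{HL}, $\beta_n=\beta(n,n)$ and
$\mu_n=\sum_{j<n}\gamma(n,j)\xi_j$.

We write $\|\cdot\|_t$ for the norm of $L^t(\Omega)$. The norm of a tuple of
vectors is the sum of their Euclidean norms. Coefficients may be random; at
time $n$ they are always $\cF_n\otimes\mathrm{Borel}$ measurable.

Processes are viewed as functions on $\{0,1,\dots\}\times\Omega$, which carries
the finite measure $\nu$ defined by
\[
\int h\,d\nu=\sum_{n\ge0}\rho_n\E h_n .
\]
Relations between processes hold $\nu$-a.e., that is, a.s.\ for every $n$. An
\emph{exponent} is a bounded sequence $r=(r_n)$ with $\inf r_n>1$, and a number
is regarded as a constant sequence. Let $\cL^r$ be the linear space of adapted
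processes $h$ with $\sum_n\rho_n\E|h_n|^{r_n}<\infty$. Since $\nu$ is finite,
$\cL^r\subset\cL^s$ whenever $s\le r$. Put
\[
\cL^{1+}=\bigcup_{1<r<\infty}\cL^r,\qquad
\cL^{\infty-}=\bigcap_{1<r<\infty}\cL^r .
\]
Then $\mu\in\cL^{\infty-}$. By H\"older's inequality, multiplication by an
element of $\cL^{\infty-}$ preserves both $\cL^{1+}$ and $\cL^{\infty-}$.

Nonconstant exponents are needed only to recover the formulation of \cite{HL},
which uses
\[
\ru_n=2a\,\delta_1\cdots\delta_n,\qquad
\rl_n=\frac{2a'}{\delta_1\cdots\delta_n},\qquad
\delta_n=1-(n+2)^{-\theta},
\]
with $\theta>1$ and $1\le a'\le a\prod_{i\ge1}\delta_i^2$. (Our $a'$ is called
$b$ there.) Note that $2\le\rl_n\le\ru_n\le2a$.

Fix a constant $L>0$, and for $j\le n$ set
\[
\Lambda_n=(L+1)(1+|\mu_n|)(1+|\eta_n|),\qquad
M_{j,n}=\Lambda_j\cdots\Lambda_{n-1},\qquad M_{n,n}=1 .
\]
The \emph{forward} and \emph{backward majorants} of an adapted process $h$ are
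the adapted processes
\[
(\bS h)_n=\sum_{j\le n}M_{j,n}|h_j|,\qquad
(\bT h)_j=\sum_{n\ge j}\frac{\rho_n}{\rho_j}\,\E_j\big[M_{j,n}|h_n|\big].
\]
The next proposition is the only moment estimate we need.

\begin{proposition}\label{prop}
\textup{(a)} For numbers $1<s<r$, both $\bS$ and $\bT$ map $\cL^r$ into
$\cL^s$. Hence they preserve $\cL^{1+}$ and $\cL^{\infty-}$.

\textup{(b)} $\bS$ preserves $\cL^{\ru}$, and $\bT$ preserves $\cL^{\rl}$.
\end{proposition}

\begin{proof}
A standard Gaussian variable has $L^t$ norm $O(\sqrt t)$, so
$\|\Lambda_n\|_t\le Ct$ for all $t\ge1$, with $C=C(L)$. Let $j<n$. H\"older's
inequality and the bound $n^\gamma-j^\gamma\ge(n-j)n^{\gamma-1}$ give
\[
\|M_{j,n}\|_t\le\prod_{i=j}^{n-1}\|\Lambda_i\|_{t(n-j)}\le(Ctn)^{n-j},
\qquad
\frac{\rho_n}{\rho_j}\le\big(e^{-\lambda n^{\gamma-1}}\big)^{n-j}.
\]
Suppose that $c>0$ and that $t_n\ge1$ grows at most polynomially. Since
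$\gamma>1$, the sequence $\tau_n=Ct_nn\,e^{-c\lambda n^{\gamma-1}}$ is
summable. Therefore
\begin{equation}\label{key}
\sum_{0\le j<n}\Big(\frac{\rho_n}{\rho_j}\Big)^{c}\|M_{j,n}\|_{t_n}
\le\sum_{n\ge1}\big(\tau_n+\tau_n^2+\dots+\tau_n^n\big)<\infty .
\end{equation}

Now let $1<s<r$ and $1/t=1/s-1/r$. H\"older's and Jensen's inequalities,
together with $\rho_i^{1/s}\le\rho_i^{1/r}$, yield
\begin{align}
\rho_n^{1/s}\,\|M_{j,n}h_j\|_s
&\le\Big(\frac{\rho_n}{\rho_j}\Big)^{1/r}\|M_{j,n}\|_t
\cdot\rho_j^{1/r}\|h_j\|_r,\label{fw}\\
\rho_j^{1/s}\,\Big\|\frac{\rho_n}{\rho_j}\E_j\big[M_{j,n}|h_n|\big]\Big\|_s
&\le\Big(\frac{\rho_n}{\rho_j}\Big)^{1-1/r}\|M_{j,n}\|_t
\cdot\rho_n^{1/r}\|h_n\|_r.\label{bw}
\end{align}
If $h\in\cL^r$, the numbers $\rho_i^{1/r}\|h_i\|_r$ are bounded. Summing over
$j<n$ and using \eqref{key}, we get $\sum_i\rho_i^{1/s}\|g_i\|_s<\infty$ for
$g=\bS h-|h|$ and for $g=\bT h-|h|$. The $s$-th powers of these terms are then
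summable too, so $g\in\cL^s$. This proves (a).

For (b), take $(s,r)=(\ru_n,\ru_j)$ in \eqref{fw} and $(s,r)=(\rl_j,\rl_n)$ in
\eqref{bw}. In both cases $s/r\le\delta_n$, so $t\le2a(n+2)^\theta$. Also $1/r$
and $1-1/r$ are at least $1/(2a)$. The same summation therefore applies, with
$t_n=2a(n+2)^\theta$ and $c=1/(2a)$.
\end{proof}

We first treat the state equation \eqref{state}, with $X_n\in\R^d$ and
$u_n\in\R^m$. Assume:
\begin{enumerate}
\item[(H2.1)] $x_0$ is $\cF_0$-measurable with a finite moment of some order
greater than one, and $b(\cdot,0,0),\ \sigma(\cdot,0,0)\in\cL^{1+}$.
\item[(H2.2)] $b(n,\cdot)$ and $\sigma(n,\cdot)$ are $L$-Lipschitz for every
$n$.
\end{enumerate}

\begin{theorem}\label{thm:fw}
Assume \textup{(H2.1)} and \textup{(H2.2)}. Let $X,X'$ be defined by
\eqref{state} from $u,u'\in\cL^{1+}$. Then $X\in\cL^{1+}$, and
\begin{gather}
|X|\le\bS\big(|x_0|\one_{\{n=0\}}+|u|+|b(\cdot,0,0)|+|\sigma(\cdot,0,0)|\big),
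\label{Xb}\\
|X-X'|+|u-u'|\le\bS(u-u').\label{Xs}
\end{gather}
\end{theorem}

\begin{proof}
By \eqref{innov}, $(L+1)(1+|\xi_n|)\le\Lambda_n$. Hence
\begin{align*}
|X_{n+1}|&\le\Lambda_n\big(|X_n|+|u_n|+|b(n,0,0)|+|\sigma(n,0,0)|\big),\\
|X_{n+1}-X'_{n+1}|&\le\Lambda_n\big(|X_n-X'_n|+|u_n-u'_n|\big).
\end{align*}
Iteration gives \eqref{Xb} and \eqref{Xs}, and Proposition~\ref{prop}(a) gives
$X\in\cL^{1+}$.
\end{proof}

Next consider, for $n\ge0$, the scalar or vector BS$\Delta$E with generator
$F$:
\begin{equation}\label{BSDE}
\rho_nY_n=\rho_{n+1}\E_n[G_{n+1}],\quad
\rho_nZ_n=\rho_{n+1}\E_n[\eta_nG_{n+1}],\quad
G_n=F(n,Y_n,Z_n).
\end{equation}

\begin{remark}\label{rem:sense}
In \cite{HL} backward equations are displayed as
$\rho_n(Y_n+Z_n\eta_n)=\rho_{n+1}G_{n+1}$, and are solved by the conditional
expectations in \eqref{BSDE}; see Proposition~4 there. For $G\in\cL^{1+}$ the
displayed equality implies \eqref{BSDE}. Conversely, \eqref{BSDE} gives that
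equality up to a term conditionally orthogonal to $1$ and $\eta_n$, which is
written out in \cite{CZ,HLmf}. This term cannot be omitted in general: for
instance, $G_1=\cos\eta_0$ is not affine in $\eta_0$.
\end{remark}

The assumptions on the generator are:
\begin{enumerate}
\item[(H2.3)] $F(\cdot,0,0)\in\cL^{1+}$.
\item[(H2.4)] $F(n,\cdot)$ is Lipschitz with constant $(L+1)(1+|\mu_n|)$ for
every $n$.
\end{enumerate}

\begin{theorem}\label{thm:bw}
Under \textup{(H2.3)} and \textup{(H2.4)}, equation \eqref{BSDE} has exactly
one solution $(Y,Z)\in\cL^{1+}$, and
\begin{equation}\label{Yb}
|Y|+|Z|\le\bT\big(F(\cdot,0,0)\big).
\end{equation}
If $(Y',Z')\in\cL^{1+}$ is a solution for another such generator $F'$, then
\begin{equation}\label{Ys}
|Y-Y'|+|Z-Z'|\le\bT\big((F-F')(\cdot,Y',Z')\big).
\end{equation}
\end{theorem}

\begin{proof}
For adapted $h\ge0$ put $(Kh)_n=(\rho_{n+1}/\rho_n)\E_n[\Lambda_nh_{n+1}]$. By
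the tower property, $\bT h=\sum_{i\ge0}K^ih$. For $h\in\cL^{1+}$ this series
converges $\nu$-a.e., by Proposition~\ref{prop}(a).

Each $G\in\cL^{1+}$ defines a pair $(Y^G,Z^G)$ through the first two formulas
of \eqref{BSDE}. This pair is linear in $G$, and
\begin{equation}\label{onestep}
(L+1)(1+|\mu|)\big(|Y^G|+|Z^G|\big)\le K|G|.
\end{equation}
Hence $\Phi(G)=F(\cdot,Y^G,Z^G)$ maps $\cL^{1+}$ into itself and satisfies
\[
|\Phi(G)-\Phi(G')|\le K|G-G'|.
\]
If $(Y,Z)\in\cL^{1+}$, then $F(\cdot,Y,Z)\in\cL^{1+}$, because
$\mu\in\cL^{\infty-}$. So the solutions in $\cL^{1+}$ are exactly the pairs
$(Y^G,Z^G)$ with $G=\Phi(G)\in\cL^{1+}$.

\textbf{Existence.} Put $h=|F(\cdot,0,0)|$, $G^0=0$ and $G^{i+1}=\Phi(G^i)$. By
induction, $|G^{i+1}-G^i|\le K^ih$. Thus $G^i$ converges $\nu$-a.e.\ to a
process $G$ with $|G-G^i|\le\sum_{l\ge i}K^lh$. In particular $|G|\le\bT h$, so
$G\in\cL^{1+}$. Moreover $|\Phi(G)-G^{i+1}|\le\sum_{l>i}K^lh\to0$, so
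$G=\Phi(G)$. Now \eqref{Yb} follows from \eqref{onestep} and
$K\bT h\le\bT h$.

\textbf{Stability and uniqueness.} Let $G,G'$ correspond to solutions for
$F,F'$. Put $D=|G-G'|$ and $e=|(F-F')(\cdot,Y',Z')|$. Then $D\le e+KD$, and so
$D\le\bT e+K^iD$ for every $i$. Since $\sum_iK^iD$ converges, $K^iD\to0$. Hence
$D\le\bT e$, and \eqref{onestep} gives \eqref{Ys}. The case $F'=F$ is
uniqueness.
\end{proof}

\section{A stochastic maximum principle}\label{sec3}

We return to the control problem \eqref{state}--\eqref{cost}, in which $Y$, $Z$
and $f$ are real. Fix a nonempty convex set $U\subset\R^m$ and any exponent
$r$. The admissible set $\mathbb U$ consists of the $U$-valued processes in
$\cL^r$. We assume:
\begin{enumerate}
\item[(H3.1)] (H2.1) holds, and $f(\cdot,0,0,0,0)\in\cL^{1+}$.
\item[(H3.2)] $b(n,\cdot)$, $\sigma(n,\cdot)$ and $f(n,\cdot)$ are
differentiable and $L$-Lipschitz for every $n$.
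\end{enumerate}

For $u\in\mathbb U$, apply Theorem~\ref{thm:fw}, and then Theorem~\ref{thm:bw}
with $F(n,y,z)=y+f(n,X_n,y,z,u_n)$. This gives a unique
$w=(X,Y,Z,u)\in\cL^{1+}$, and so defines $J(u)=\E Y_0$.

Fix $u^*\in\mathbb U$. A star denotes evaluation along the corresponding
process $w^*$, and $\Delta$ denotes the value along $w$ minus the value along
$w^*$. By \eqref{Xs} and \eqref{Ys},
\begin{equation}\label{dom}
|\Delta w|\le\bS(\Delta u)+L\,\bT\bS(\Delta u).
\end{equation}

The first adjoint process is defined by
\begin{equation}\label{k}
k_0=0,\qquad k_1=-1,\qquad
k_{n+1}=\big(1+f_y^*(n)+f_z^*(n)\eta_n\big)k_n\quad(n\ge1).
\end{equation}
We have $|k_n|\le M_{0,n}$, that is, $|k|\le\bS\one_{\{n=0\}}$. Hence
$k\in\cL^{\infty-}$. The adjoint pair $(p,q)$ solves
\begin{equation}\label{pq}
\begin{gathered}
\rho_np_n=\rho_{n+1}\E_n[\Gamma_{n+1}],\qquad
\rho_nq_n=\rho_{n+1}\E_n[\eta_n\Gamma_{n+1}],\\
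\Gamma_n=p_n+b_x^*(n)^\top p_n+\sigma_x^*(n)^\top(\mu_np_n+\beta_nq_n)
-f_x^*(n)k_n .
\end{gathered}
\end{equation}
This generator satisfies (H2.3) and (H2.4). By Theorem~\ref{thm:bw}, there is a
unique solution in $\cL^{1+}$, and $|p|+|q|\le L\,\bT k$. Hence
$p,q,\Gamma\in\cL^{\infty-}$.

Define the Hamiltonian
\[
\cH(n,x,y,z,u)=p_n\cdot b(n,x,u)+(\mu_np_n+\beta_nq_n)\cdot\sigma(n,x,u)
-k_nf(n,x,y,z,u).
\]
Then $\Gamma=p+\cH_x^*$. The function $\cH(n,\cdot)$ is differentiable and
$\ell_n$-Lipschitz, where
\[
\ell=L\big(|p|+|\mu p+\beta q|+|k|\big)\in\cL^{\infty-}.
\]

\begin{lemma}\label{lem}
Assume \textup{(H3.1)} and \textup{(H3.2)}. For $u,u^*\in\mathbb U$, let
$R=\Delta\cH-\nabla\cH^*\cdot\Delta w$ be the Taylor remainder of $\cH$ in
$(x,y,z,u)$. Then $|R|\le2\ell|\Delta w|$, and
\begin{equation}\label{incr}
J(u)-J(u^*)=\int\big(\cH_u^*\cdot\Delta u+R\big)\,d\nu .
\end{equation}
\end{lemma}

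\begin{proof}
The bound on $R$ holds because $\cH(n,\cdot)$ is $\ell_n$-Lipschitz. With $G$
as in \eqref{cost}, put
\[
I_n=\rho_n\E\big[\Gamma_n\cdot\Delta X_n+k_n\Delta G_n\big].
\]
All differences lie in $\cL^{1+}$ and all adjoint processes in
$\cL^{\infty-}$. So the expectations below and the integral in \eqref{incr}
converge absolutely, and $\sum_n|I_n|<\infty$. In particular $I_n\to0$. Also
$I_0=0$.

By \eqref{state}, \eqref{innov} and \eqref{k}, for every $n\ge0$,
\begin{align*}
\Delta X_{n+1}&=\Delta X_n+\Delta b_n+(\mu_n+\beta_n\eta_n)\Delta\sigma_n,\\
k_{n+1}&=\big(1+f_y^*(n)+f_z^*(n)\eta_n\big)k_n-\one_{\{n=0\}} .
\end{align*}
Insert these into $I_{n+1}$ and condition on $\cF_n$. By \eqref{pq} and
\eqref{cost},
\begin{align*}
I_{n+1}=\rho_n\E\Big[&p_n\cdot(\Delta X_n+\Delta b_n)
+(\mu_np_n+\beta_nq_n)\cdot\Delta\sigma_n\\
&+k_n\big(\Delta Y_n+f_y^*(n)\Delta Y_n+f_z^*(n)\Delta Z_n\big)\Big]
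-\one_{\{n=0\}}\E\Delta Y_0 .
\end{align*}
Now subtract $I_n$, using $\Gamma=p+\cH_x^*$ and $\Delta G=\Delta Y+\Delta f$.
Since $\cH_y^*=-kf_y^*$ and $\cH_z^*=-kf_z^*$, we obtain
\[
I_{n+1}-I_n=\rho_n\E\big[\Delta\cH-\cH_x^*\cdot\Delta X-\cH_y^*\Delta Y
-\cH_z^*\Delta Z\big]_n-\one_{\{n=0\}}\E\Delta Y_0 .
\]
The bracket equals $\cH_u^*\cdot\Delta u+R$. Summing over $n\ge0$ gives
\eqref{incr}.
\end{proof}

The maximum principle now follows by dominated convergence.

\begin{theorem}\label{SMP}
Assume \textup{(H3.1)} and \textup{(H3.2)}. Let $u^*$ minimize $J$ over
$\mathbb U$, and let $k,p,q$ be given by \eqref{k} and \eqref{pq}. Then, for
every $u\in\mathbb U$ and every $n\ge0$,
\begin{equation}\label{nec}
\Big[b_u^*(n)^\top p_n+\sigma_u^*(n)^\top(\mu_np_n+\beta_nq_n)
-f_u^*(n)k_n\Big]\cdot(u_n-u_n^*)\ge0\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
The bracket in \eqref{nec} is $\cH_u^*(n)$. Let $A$ be the set of $(n,\omega)$
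at which \eqref{nec} fails, and put $v=\one_A(u-u^*)$. This process is adapted
and $U$ is convex, so $u^\varepsilon=u^*+\varepsilon v\in\mathbb U$ for
$\varepsilon=1,\frac12,\frac13,\dots$. Let $w^\varepsilon$ and $R^\varepsilon$
correspond to $u^\varepsilon$. By \eqref{dom},
\[
|w^\varepsilon-w^*|\le\varepsilon V,\qquad V=\bS v+L\,\bT\bS v\in\cL^{1+}.
\]
Since $\cH(n,\cdot)$ is differentiable at $w_n^*$, it follows that
$R^\varepsilon/\varepsilon\to0$ $\nu$-a.e. Moreover
$|R^\varepsilon/\varepsilon|\le2\ell V$, which is $\nu$-integrable. By
optimality, \eqref{incr} and dominated convergence,
\[
0\le\lim_{\varepsilon\to0}\frac{J(u^\varepsilon)-J(u^*)}{\varepsilon}
=\int_A\cH_u^*\cdot(u-u^*)\,d\nu .
\]
The integrand is strictly negative on $A$. Hence $\nu(A)=0$.
\end{proof}

To recover \cite[Theorem~6]{HL}, we check that under its moment hypotheses our
solutions lie in the spaces used there.

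\begin{corollary}\label{cor}
Assume \textup{(H3.2)}, take $r=\ru$ in the definition of $\mathbb U$, and
suppose that
\[
x_0\in L^{2a}(\cF_0),\qquad
b(\cdot,0,0),\ \sigma(\cdot,0,0)\in\cL^{\ru},\qquad
f(\cdot,0,0,0,0)\in\cL^{\rl}.
\]
Then, for every admissible control, $X\in\cL^{\ru}$, and each of \eqref{cost}
and \eqref{pq} has exactly one solution in $\cL^{\rl}$. These solutions satisfy
\[
\lim_{N\to\infty}\rho_N\E|Y_N|^{\rl_N}=0,\qquad
\lim_{N\to\infty}\rho_N\E|p_N|^{\rl_N}=0,
\]
and every optimal control satisfies \eqref{nec}.
\end{corollary}

\begin{proof}
The hypotheses imply (H3.1). By \eqref{Xb} and Proposition~\ref{prop}(b),
$X\in\cL^{\ru}$. Since $\cL^{\ru}\subset\cL^{\rl}$, we get
$f(\cdot,X,0,0,u)\in\cL^{\rl}$. Then \eqref{Yb} and Proposition~\ref{prop}(b)
give $Y,Z\in\cL^{\rl}$. Also $p,q\in\cL^{\infty-}\subset\cL^{\rl}$. Uniqueness
holds in the larger space $\cL^{1+}$. The two limits hold because the terms of
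a convergent series tend to zero. The last assertion is Theorem~\ref{SMP}.
\end{proof}

\begin{remark}\label{rem:hyp}
We compare the remaining hypotheses with those of \cite{HL}.

(i) We do not use the Lipschitz continuity of $f_x$, the auxiliary limiting
generator $f_1$, or the closedness of $U$, all of which are assumed there.

(ii) Section~3 of \cite{HL} lists the Lipschitz continuity of $f$ only in
$(x,y,u)$. Lipschitz continuity in $z$ is a hypothesis of Theorem~3 there,
which Remark~3 there invokes to define the cost. Without it the cost need not
exist. For example, take $x_0=1$, $b=0$, $\sigma=x$, $f(1,\cdot)=e^{z^4}$,
$f(2,\cdot)=x$, and $f(n,\cdot)=0$ otherwise. Then
$Z_1=(\rho_2/\rho_1)\beta_1(1+\xi_0)$, so $G_1$ is not integrable.

(iii) The cost is written $Y_0$ in \cite{HL}, and is identified there with its
expectation. A control that minimizes $Y_0$ almost surely also minimizes
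$\E Y_0$, so both readings are covered.
\end{remark}

Lemma~\ref{lem} also gives a verification theorem; compare
\cite[Theorem~7]{HL}.

\begin{theorem}\label{ver}
Assume \textup{(H3.1)} and \textup{(H3.2)}. Suppose that $u^*\in\mathbb U$
satisfies \eqref{nec} for all $u\in\mathbb U$ and $n\ge0$, and that
$\cH(n,\cdot)$ is a.s.\ convex for every $n$. Then $u^*$ is optimal.
\end{theorem}

\begin{proof}
Convexity gives $R\ge0$, so the integrand in \eqref{incr} is nonnegative.
\end{proof}

\section{Application}\label{sec4}

We illustrate the results on a variant of the investment problem in
\cite[Section~4]{HL}, with the amount held in the stock restricted to a fixed
interval $U=[0,\bar u]$. The initial wealth is deterministic, and
\[
X_{n+1}=g_nX_n+(\kappa+\varsigma\xi_n)u_n,\qquad
f(n,x,y,z,u)=\tfrac{\lambda}{2}y-Q_nx+\alpha u^2 .
\]
Here $g_n\ge0$ is the riskless growth factor net of consumption, and $Q_n\ge0$
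is the weight given to wealth. Both sequences are deterministic and bounded.
The constants $\kappa,\varsigma,\alpha>0$ are the excess return, the volatility
and the penalty on risky investment. Outside $U$ we continue $u^2$ by its
tangent lines at the endpoints, so that (H3.1) and (H3.2) hold.

The adjoint processes do not depend on the control. We have
$k_n=-(1+\lambda/2)^{n-1}$ for $n\ge1$, and the iteration in
Theorem~\ref{thm:bw} gives
\[
q_n=0,\qquad
p_n=\sum_{j>n}\frac{\rho_j}{\rho_n}\,Q_jk_j\prod_{i=n+1}^{j-1}g_i\le0 .
\]
Since $k\le0$, the Hamiltonian is convex. On $U$, its part depending on $u$ is
$p_n(\kappa+\varsigma\mu_n)u-\alpha k_nu^2$. Recalling that $k_0=\mu_0=0$, we
see that this part is minimized by
\[
u_0^*=\bar u,\qquad
u_n^*=\Big(0\vee\frac{p_n(\kappa+\varsigma\mu_n)}{2\alpha k_n}\Big)\wedge\bar u
\quad(n\ge1).
\]
This control is admissible and satisfies \eqref{nec}. By Theorem~\ref{ver}, it
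is optimal.

\end{document}
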